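# The Best Gaussian Site Approximation to a Log-Concave Sparse Linear Model Has Worst-Case Covariance Error of Order $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference and expectation propagation replace the posterior of a sparse linear model by a Gaussian with one width parameter per potential. Experimental design then queries the covariance of this Gaussian. We determine, up to a constant factor, how accurate it can be made in the worst case. For every proper posterior over $n$ unknowns with Gaussian likelihood and positive log-concave scalar potentials, some choice of widths reproduces the variances of all linear filters to within a factor $O(\sqrt n)$, whatever the data and the number of potentials. For Laplace potentials on the pixels and half of the Fourier coefficients measured at low noise, there are instances on which no choice does essentially better than $\sqrt n/2$. For Laplace potentials, we also give explicit widths, defined by exact univariate marginals, which never underestimate a variance. For Student's t potentials, no finite bound holds even at $n=6$.

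## 1 Introduction

Which measurement should an imaging device take next? The Bayesian answer depends on the directions in which the image is still uncertain. Seeger and Nickisch [1] made this answer practical for sparse linear models (SLMs) over full images. They showed that the variational relaxation of [2, 3, 4] is convex for log-concave potentials, solved it by a scalable double loop algorithm, and used the resulting covariance to select magnetic resonance trajectories. Their analysis does not say how close this covariance is to the true one.

Suppose we set out to improve it. The scalability of their method rests on the form of the precision matrix, in which each potential contributes a rank one term of adjustable size. We call Gaussians of this form *site approximations*. Expectation propagation [5] produces them, as does Laplace's method for smooth potentials. So does minimizing the Kullback–Leibler divergence to the posterior over all Gaussians [6]. We therefore ask about the family itself: if its parameters were set by an oracle who knows the posterior, how large an error would remain?

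For log-concave potentials, the worst-case answer is a factor of order $\sqrt n$, where $n$ is the number of unknowns. The lower bound is attained for a constant image with undersampled Fourier data (Section 3). The upper bound holds for all data and any number of potentials (Section 4). The error of the relaxation in [1] is unbounded already for $n=2$ (Section 2.1). It can therefore be improved to $O(\sqrt n)$ by changing the width parameters alone, and no further. Consequences for experimental design are drawn in Section 5.

Earlier accuracy results concern particular algorithms, typically for smooth posteriors that approach a Gaussian as data accumulate [7, 8]. Closer in spirit is the impossibility theorem for factorized Gaussians in [9]. There, the approximation lacks couplings which the posterior has, whereas a site approximation retains all of them. We know of no published bound, in either direction, on the worst-case error of the best site approximation.

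Our upper bound combines semidefinite duality with a comparison lemma for gradients of convex functions (Section 4.1). It also needs a tensor estimate from OpenAI's recent proof of the logarithmic Brunn–Minkowski conjecture [10], a method extended to centered bodies by Liu, Sun and Xiong [11]. That estimate is not our contribution. We reproduce its proof in the form required.

## 2 Sparse Linear Models. Site Approximations

As in [1], an image $u\in\mathbb R^n$ is measured through $X\in\mathbb R^{m\times n}$ with Gaussian noise of variance $\sigma^2$. Potentials $t_i:\mathbb R\to(0,\infty)$ act on $s=Bu$, where $B\in\mathbb R^{q\times n}$ has nonzero rows $b_i^T$. The posterior is
$$
P(u|y)=e^{-V(u)}\propto N(y|Xu,\sigma^2I)\prod_{i=1}^q t_i(s_i). \tag{1}
$$
We assume that it is proper with finite covariance $C$, and write $K:=\sigma^{-2}X^TX$. Our examples use Laplace potentials $e^{-\tau|s|}$ and Bernoulli potentials $(1+e^{-\tau s})^{-1}$, which are log-concave, and Student's t potentials $(1+\tau s^2/\nu)^{-(\nu+1)/2}$, which are not.

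A site approximation $Q(u|y)$ is a Gaussian with precision matrix
$$
A=A(\gamma)=K+\sum_{i=1}^q\gamma_i^{-1}b_ib_i^T,\qquad \gamma\succ0. \tag{2}
$$
Its mean plays no role here. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $w^TAw/w^TC^{-1}w$ over $w\ne0$, and define
$$
\rho(\gamma):=\max\{\lambda_{\max},1/\lambda_{\min}\},\qquad \kappa(\gamma):=\lambda_{\max}/\lambda_{\min}\le\rho(\gamma)^2 .
$$
The *error* $\rho$ is the least number for which
$$
\rho^{-1}\le \frac{\mathrm{Var}_Q[x^Tu|y]}{\mathrm{Var}_P[x^Tu|y]}\le\rho\qquad\text{for all }x\neq0 .
$$
The *distortion* $\kappa$ disregards a factor common to all directions. We are interested in $\rho_*:=\inf_{\gamma\succ0}\rho(\gamma)$.

### 2.1 The Low Noise Limit

All our examples have $B=I$, a matrix $X$ with orthonormal rows, and $y=Xu_0$. For $w\in\ker X$, we then have $w^TAw=\sum_iw_i^2/\gamma_i$ at every noise level. The true precision along $\ker X$ has a simple limit.

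**Lemma 1.** *In this setting, let all $\log t_i$ be Lipschitz. Suppose that the density proportional to $\prod_it_i(u_{0,i}+w_i)$ on $\ker X$ is proper, with finite covariance $C_0$. Then $w^TC^{-1}w\to w^TC_0^{-1}w$ for all $w\in\ker X$ as $\sigma\to0$.*

*Proof.* Write $u=u_0+w+\sigma X^T\zeta$. The density of $(w,\zeta)$ is proportional to $e^{-\|\zeta\|^2/2}\prod_it_i(u_i)$. For $\sigma\le1$, this is at most $e^{c\|\zeta\|}$ times its value at $\sigma=0$, for some constant $c$. By dominated convergence, the covariance of $(w,\zeta)$ tends to $\mathrm{diag}(C_0,I)$. The value of the precision form on a direction is invariant under linear changes of variables, and the direction $w$ becomes $(w,0)$. ∎

As a first example, take Laplace potentials, $n=2$, $X=(1,1)/\sqrt2$, $u_0=(1,1)^T$ and $w=(1,-1)^T$. Along $u_0+rw$, the density is proportional to $e^{-2\tau\max\{1,|r|\}}$. Hence $w^TC^{-1}w\to3$ if first $\sigma\to0$, then $\tau\to\infty$.

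The variational solution satisfies $\tau^2\gamma_i^2=\mathrm{Var}_Q[u_i]+\mathrm E_Q[u_i]^2$ and $\mathrm{Var}_Q[u_i]\le\gamma_i$ [1, Section 4 and Theorem 1]. Here, $\mathrm E_Q[u_i]=\gamma_i/(\sigma^2+(\gamma_1+\gamma_2)/2)\in[0,2]$, so that $\gamma_i\le2/\tau+1/\tau^2$ and $w^TAw\to\infty$. The error of the relaxation is thus unbounded for $n=2$. We will see that the fitting criterion is responsible for this, and not the family (2).

## 3 Limits of Site Approximations

In this section, we give posteriors for which every choice of $\gamma$ fails.

**Theorem 1.** *Let $B=I$.*

1. *Let $n\ge4$ be even and $\eta\in(0,1)$. For Laplace as well as Bernoulli potentials, there are $X\in\mathbb R^{n/2\times n}$, $y$, $\tau$ and $\sigma$ such that for all $\gamma$,*
$$
\kappa(\gamma)\ge(1-\eta)\,n/4,\qquad \rho(\gamma)\ge\tfrac12\sqrt{(1-\eta)n}.
$$
*This remains true if the $\gamma_i^{-1}$ are arbitrary real numbers for which $A\succ0$.*
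2. *For Student's t potentials with any fixed $\nu>0$ and $n=6$, there are $X$ and $y$ such that $\rho_*$ is unbounded as a function of $(\tau,\sigma)$.*

*Proof of part (1).* Let $u$ be a $2\times N$ image, $n=2N$, and let $u_0$ have the constant value $1/N$. Choose $X$ such that $u_0+\ker X$ consists of the images
$$
u_{1j}=x_j+v,\qquad u_{2j}=x_j-v,\qquad \sum\nolimits_{j=1}^Nx_j=1,\quad v\in\mathbb R .
$$
The kernel is spanned by $N$ Fourier modes, so $X$ measures the other $N$.

Let $w_0\in\ker X$ be the direction which increases $v$ by one. For $j=1,\dots,N$, let $w_j\in\ker X$ increase $x_j$ and decrease $x_{j+1}$ by one, with indices taken modulo $N$. Every pixel has entry $\pm1$ in $w_0$ and in exactly two of $w_1,\dots,w_N$, and entry zero in the others. Therefore, for all $\gamma$,
$$
\sum\nolimits_{j=1}^Nw_j^TAw_j=2\,w_0^TAw_0,\qquad\text{so that}\qquad
\kappa(\gamma)\ge\frac{2\,w_0^TC^{-1}w_0}{\sum_{j=1}^Nw_j^TC^{-1}w_j}. \tag{3}
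$$

The right hand side does not involve $\gamma$. We evaluate it as $\sigma\to0$ (Lemma 1), then $\tau\to\infty$. Write $s^\pm:=\max\{\pm s,0\}$. On $u_0+\ker X$, we have $\|u\|_1=2+2\sum_iu_i^-$. For both potentials and $\tau\ge1$, the unnormalized density can thus be taken to be bounded by the integrable function $e^{-\sum_iu_i^-}$, and to converge almost everywhere to the indicator of $\{u\succeq0\}$. Its moments converge to those of the uniform distribution on the polytope $\{x_j\ge|v|,\ \sum_jx_j=1\}$.

Under this distribution, $(N|v|,\,x_1-|v|,\dots,x_N-|v|)$ is uniform on the standard simplex, and the sign of $v$ is symmetric and independent of it. With $M:=(N+1)(N+2)$, the simplex coordinates have second moments $2/M$ and mixed moments $1/M$. Hence $\mathrm{Var}[v]=2/(N^2M)$, $\mathrm{Var}[x_1-x_2]=2/M$, and $v$ is uncorrelated with $x$. By permutation symmetry, the covariance of $x$ is $M^{-1}I$ on the subspace of vectors with sum zero. Consequently,
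$$
w_0^TC^{-1}w_0\to N^2M/2,\qquad w_j^TC^{-1}w_j\to2M\quad(j\ge1),
$$
and the bound in (3) tends to $N/2=n/4$. ∎

Part (2) is proved in Appendix A.1. In part (1), changing $v$ narrows the range of all $N$ variables $x_j$ at once. These losses of volume add up to first order, so the true precision along $w_0$ is of order $N^2$ times that along $w_j$. Quadratic site terms can only produce a factor of order $N$.

## 4 Attainable Accuracy for Log-Concave Potentials

In this section, we show that no log-concave model is worse than this example by more than a constant factor.

**Theorem 2.** *Let all $t_i$ be log-concave, and let (1) be proper. For every $\Lambda>1$, there are $\pi_1,\dots,\pi_q\ge0$ such that*
$$
\lambda\,C^{-1}\preceq K+\sum_{i=1}^q\pi_ib_ib_i^T\preceq\Lambda\,C^{-1},\qquad
\lambda:=\Big(72+\frac{108(n+1)}{\Lambda-1}\Big)^{-1}. \tag{4}
$$
*In particular, $\rho_*\le11\sqrt{n+1}+72$ for all $X$, $B$, $y$, $\sigma$ and $q$.*

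Neither smoothness nor super-Gaussianity is needed. By Theorem 1(2), log-concavity cannot simply be dropped. The condition which yields convexity of the relaxation in [1] thus also yields a bound on the error of its Gaussian family.

### 4.1 Two Gradient Inequalities

If (4) had no solution, duality would supply two sets of directions, with $V$ nowhere much more curved along the first than along the second. The following lemma turns this into a statement about gradients. A single integration by parts would compare their second moments, but these become infinite as potentials approach hard constraints. We compare first moments instead. Write $\|\xi\|_D:=(\xi^TD\xi)^{1/2}$.

**Lemma 2.** *Let $e^{-V}$ be a probability density on $\mathbb R^n$, with $V$ convex and twice continuously differentiable. Let $D_+,D_-\succeq0$ and $k\ge0$ satisfy $\mathrm{tr}(D_+\nabla^2V)\le\mathrm{tr}(D_-\nabla^2V)+k$ everywhere. Then*
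$$
\mathrm E\|\nabla V\|_{D_+}\le3\,\mathrm E\|\nabla V\|_{D_-}+2\sqrt{6k}.
$$

**Lemma 3.** *Let $e^{-V}$ be a probability density on $\mathbb R^n$ with covariance $C$, where $V$ is finite and convex. For every $D\succeq0$,*
$$
\mathrm E\|\nabla V\|_D\le2\sqrt{(n+1)\,\mathrm{tr}(DC^{-1})}.
$$

Proofs are given in Appendices A.2 and A.5. Lemma 3 is where the method of [10] enters.

### 4.2 Proof of Theorem 2

After a linear change of variables, $C=I$. Since $V-\frac12u^TKu$ is convex, the Brascamp–Lieb inequality [12] gives $K\preceq C^{-1}=I$.

Suppose that (4) has no solution. The closed convex set $\{K+\sum_i\pi_ib_ib_i^T:\pi\succeq0\}$ is then strictly separated from the compact convex set $\{M:\lambda I\preceq M\preceq\Lambda I\}$. So there is a symmetric matrix $D$, with positive and negative parts $D_\pm$, such that
$$
b_i^TDb_i\le0\ \text{ for all }i,\qquad \mathrm{tr}(DK)<\lambda\,\mathrm{tr}D_+-\Lambda\,\mathrm{tr}D_- .
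$$
Put $k:=\mathrm{tr}(D_+K)$. As $K\preceq I$, the second inequality implies
$$
k+(\Lambda-1)\,\mathrm{tr}D_-<\lambda\,\mathrm{tr}D_+ . \tag{5}
$$

Convolve each $-\log t_i$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, and call the resulting posterior $e^{-V_\varepsilon}$. The smoothed functions are convex, lie above $-\log t_i$, and converge to it. By dominated convergence, the covariance $C_\varepsilon$ tends to $I$. At every point, $\nabla^2V_\varepsilon$ is $K$ plus a nonnegative combination of the $b_ib_i^T$, so $\mathrm{tr}(D\nabla^2V_\varepsilon)\le k$. Lemmas 2 and 3 give
$$
\mathrm E\|\nabla V_\varepsilon\|_{D_+}\le6\sqrt{(n+1)\,\mathrm{tr}(D_-C_\varepsilon^{-1})}+2\sqrt{6k}. \tag{6}
$$

To bound the left hand side from below, let $v$ be a unit vector. On each line parallel to $v$, the total variation of the density is at least twice its maximum. Hence $\mathrm E|v^T\nabla V_\varepsilon|$ is at least twice the supremum of the density of $v^Tu$. A univariate density bounded by $c$ has variance at least $1/(12c^2)$, so that $\mathrm E|v^T\nabla V_\varepsilon|\ge(3v^TC_\varepsilon v)^{-1/2}$. If $D_+=\sum_j\mu_jv_jv_j^T$ is an eigendecomposition, Jensen's inequality yields
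$$
\mathrm E\|\nabla V_\varepsilon\|_{D_+}\ge\Big(\sum\nolimits_j\mu_j\big(\mathrm E|v_j^T\nabla V_\varepsilon|\big)^2\Big)^{1/2}\ge\Big(\sum\nolimits_j\frac{\mu_j}{3v_j^TC_\varepsilon v_j}\Big)^{1/2}.
$$
We let $\varepsilon\to0$ in (6), square, and apply the Cauchy–Schwarz inequality and (5):
$$
\frac{\mathrm{tr}D_+}3\le\Big(\frac{36(n+1)}{\Lambda-1}+24\Big)\big((\Lambda-1)\,\mathrm{tr}D_-+k\big)<\frac{1}{3\lambda}\,\lambda\,\mathrm{tr}D_+ .
$$
This contradiction proves (4). For $\Lambda=11\sqrt{n+1}+72$, we have $1/\lambda\le\Lambda$. Approximating $\pi$ by positive vectors gives the bound on $\rho_*$. ∎

### 4.3 Explicit Widths for Laplace Potentials

Theorem 2 does not exhibit $\gamma$. In imaging, $q$ is usually a small multiple of $n$. For Laplace potentials in this regime, widths with distortion $O(n)$ can be read off from the marginals $P(s_i|y)$.

**Theorem 3.** *Let $t_i(s_i)=e^{-\tau_i|s_i|}$, and let (1) be proper. With expectations taken under the exact posterior, define*
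$$
\bar\gamma_i:=\frac1{4\tau_i^2}\left(\frac{1+2\tau_i\mathrm E[s_i^-]}{P(s_i>0|y)}+\frac{1+2\tau_i\mathrm E[s_i^+]}{P(s_i<0|y)}\right). \tag{7}
$$
*Then*
$$
C\preceq A(\bar\gamma)^{-1}\preceq\big(n+q+3+\sqrt{8n}\big)\,C .
$$

The proof is in Appendix A.6. The left inequality is an equality for $X=0$ and $B=I$, where $\bar\gamma_i=2/\tau_i^2$. For $B=I$, the distortion is at most $2n+O(\sqrt n)$, against the lower bound $n/4$ of Theorem 1. The two bounds are asymptotically within a factor of eight.

## 5 Bayesian Experimental Design

In [1], a candidate measurement $X_*\in\mathbb R^{d\times n}$ is scored by
$$
\Delta(X_*)=\log|I+\sigma^{-2}X_*A^{-1}X_*^T| .
$$
For the posterior of Theorem 1(1) and any $\gamma$, there are two single-row candidates with equal score whose true variances differ by a factor of at least $(1-\eta)n/4$. The pair depends on $\gamma$. For weak measurements, information gain is proportional to variance to first order [13], so after scaling both candidates down, their information gains differ by essentially this factor as well. No method for fitting $\gamma$ removes this effect.

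On the other hand, the widths (7) give a conservative score. Since the Gaussian has maximum entropy for a given covariance, the true information gain is at most $\frac12\log|I+\sigma^{-2}X_*CX_*^T|$. By Theorem 3, $\Delta(X_*)/2$ lies above this quantity for every candidate, and exceeds it by at most $\frac d2\log(n+q+3+\sqrt{8n})$.

## 6 Discussion

We have separated two sources of covariance error in the framework of [1]. The error due to the variational criterion is unbounded in fixed dimension. The error due to the Gaussian family is, for log-concave potentials and even $n\ge4$, between $\sqrt n/2$ and $11\sqrt{n+1}+72$ in the worst case. A method with a better guarantee has to use precision matrices outside the family (2). In the example of Theorem 1, a suitable addition is a rank one term along $w_0$, which belongs to no potential.

Our lower bounds are obtained for low noise and for signals that are large on the scale $1/\tau$ of the prior. They make no statement about typical images. Our upper bounds describe what the family can represent: solving (4) requires $C$, and (7) requires exact marginals. Whether a scalable deterministic algorithm attains error $O(\sqrt n)$ remains open, as does the best constant.

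## A Details and Proofs

### A.1 Proof of Theorem 1, Part (2)

Choose $X$ and $u_0$ such that $u_0+\ker X$ consists of the vectors
$$
u=(x,\ z,\ x+z,\ x-1,\ z-1,\ x+z-2),\qquad(x,z)\in\mathbb R^2 .
$$
The directions $(1,1)$ and $(1,-1)$ of this plane correspond to $w_+=(1,1,2,1,1,2)^T$ and $w_-=(1,-1,0,1,-1,0)^T$. For all $\gamma\succ0$, we have $w_-^TAw_-\le w_+^TAw_+$, so that $\kappa(\gamma)\ge w_-^TC^{-1}w_-/w_+^TC^{-1}w_+$.

By Lemma 1, it suffices to study the planar density proportional to $f:=\prod_i(\varepsilon^2+u_i^2)^{-a/2}$, where $a:=\nu+1>1$ and $\varepsilon^2:=\nu/\tau\to0$. Three of the six lines $u_i=0$ meet at $(0,0)$, and the other three at $(1,1)$. The integral of $f$ over an $\varepsilon$-disc around either point is at least a constant times $\varepsilon^{2-3a}$.

Any other point lies on at most two of the lines, and two such lines cross transversally. Since $\int(\varepsilon^2+s^2)^{-a/2}ds=O(\varepsilon^{1-a})$, the point has a fixed neighbourhood on which $\int f=O(\varepsilon^{2-2a})$. At large distance $r$ from the origin, at least two of $|x|$, $|z|$, $|x+z|$ exceed $r/4$. Four factors of $f$ are then $O(r^{-a})$. The remaining two belong to distinct parallel lines, and their product integrates across these lines to $O(\varepsilon^{1-a})$. As $4a-2>1$, this region contributes $O(\varepsilon^{1-a})$ to $\int(1+r^2)f$.

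By compactness, $\int(1+r^2)f=o(\varepsilon^{2-3a})$ outside any neighbourhood of the two triple points. These points receive equal mass, by the symmetry $(x,z)\mapsto(1-x,1-z)$. By the symmetry $x\leftrightarrow z$, the covariance has eigenvectors $(1,1)$ and $(1,-1)$. Their eigenvalues tend to $1/2$ and $0$ respectively, so the lower bound on $\kappa(\gamma)$ diverges. ∎

### A.2 Proof of Lemma 2

Fix $\eta>0$. Write $\xi:=\nabla V$, $H:=\nabla^2V$, $\alpha:=\|\xi\|_{D_+}$ and $\beta:=(\eta^2+\|\xi\|_{D_-}^2)^{1/2}$. The vector field
$$
\Phi:=\frac{(\alpha-\beta)^+}{\alpha^2}\,D_+\xi-\frac2{\max\{\alpha,\beta\}}\,D_-\xi
$$
is bounded and locally Lipschitz, the first term being zero where $\alpha\le\beta$. It satisfies $\Phi^T\xi\ge\alpha-3\beta$. We show that $\mathrm{div}\,\Phi\le2k/\eta$ almost everywhere.

Let $e_+:=D_+\xi/\alpha$ (where $\alpha>0$) and $e_-:=D_-\xi/\beta$, so that $\nabla\alpha=He_+$ and $\nabla\beta=He_-$. Each $e_\pm$ is $D_\pm^{1/2}$ times a vector of norm at most one. Since $H\succeq0$, we have $e_\pm^THe_\pm\le\mathrm{tr}(D_\pm H)$.

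Almost everywhere on $\{\alpha\le\beta\}$,
$$
\mathrm{div}\,\Phi=-\frac2\beta\big(\mathrm{tr}(D_-H)-e_-^THe_-\big)\le0 .
$$
On $\{\alpha>\beta\}$, put $t:=\beta/\alpha\in(0,1)$. Differentiation gives
$$
\alpha\,\mathrm{div}\,\Phi=(1-t)\,\mathrm{tr}(D_+H)-2\,\mathrm{tr}(D_-H)+(2t-1)\big(e_+^THe_++e_+^THe_-\big).
$$
The number $T:=\mathrm{tr}(D_-H)+k$ bounds $\mathrm{tr}(D_+H)$, $e_+^THe_+$ and, by Cauchy–Schwarz, $|e_+^THe_-|$. Therefore,
$$
\alpha\,\mathrm{div}\,\Phi\le\big[(1-t)-2+(2t-1)^++|2t-1|\big]\,T+2k .
$$
The bracket equals $-3t$ for $t\le1/2$ and $3t-3$ for $t\ge1/2$, so it is nonpositive. As $\alpha>\eta$, the claim follows.

We have $\mathrm E\|\xi\|<\infty$ by Lemma 3, whose proof does not use Lemma 2. Integration by parts with expanding cutoffs then yields $\mathrm E[\Phi^T\xi]\le2k/\eta$. Hence $\mathrm E\alpha\le3\,\mathrm E\|\xi\|_{D_-}+3\eta+2k/\eta$, and we take the infimum over $\eta$. ∎

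### A.3 The Tensor Estimate

The material of this section is due to [10, Sections 4–6]. There, the final application is to even measures, and [11] treats centered ones.

Let $e^{-V}$ be a probability density on $\mathbb R^d$ with mean zero, where $V$ is smooth and $\nabla^2V\succeq\varepsilon I$. We use the following existence theorem. *There is a smooth $\varphi$ with $0\prec\nabla^2\varphi\preceq(4/\varepsilon)I$, such that $\nabla\varphi$ is a diffeomorphism of $\mathbb R^d$ which maps the probability density $e^{-\varphi}$ to $e^{-V}$.* See [11, Section 3.1], which builds on [14, 15, 16], and also [17, Corollary 2.4].

Let $\psi$ be the Legendre transform of $\varphi$, and let $g:=\nabla^2\psi$, with entries $g_{ij}$. Its inverse, with entries $g^{ij}$, is bounded. Subscripts on functions denote derivatives, and repeated indices are summed. The adjoint of $\partial_i$ in $L^2(e^{-V})$ is $\delta_if:=V_if-f_i$, and $\partial_j\delta_i=\delta_i\partial_j+V_{ij}$.

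The change of variables formula reads $\log|g|=-V+x^T\nabla\psi-\psi$. Differentiating once gives $g^{kl}\psi_{kli}=-V_i+g_{ik}x_k$, which is equivalent to $\delta_jg^{ij}=x_i$. Thus
$$
Lf:=\delta_i(g^{ij}f_j)=x_if_i-g^{ij}f_{ij}
$$
is a symmetric operator. Differentiating twice gives
$$
V_{ij}=g_{ij}+Lg_{ij}+g^{ka}g^{lb}\psi_{kli}\psi_{abj}. \tag{8}
$$
For $w\in C_c^\infty(\mathbb R^d)$, define
$$
U:=g^{-1}\nabla^2w,\qquad W:=Ug^{-1},\qquad Y^i:=\delta_jW^{ij},\qquad h:=\delta_iY^i .
$$
Then $\mathrm EY=0$, and for smooth $F$,
$$
\mathrm E[Fh]=\mathrm E[\nabla F^TY]=\mathrm E\,\mathrm{tr}(\nabla^2F\,W). \tag{9}
$$
Expanding the definition, $Y^i=g^{ic}(w_{cb}x_b-g^{bj}w_{cbj}+\psi_{cbj}W^{bj})=g^{ic}\partial_c(Lw-w)$. Hence $h=L(L-1)w$, and (9) with $F=w$ gives
$$
\mathrm E\,\mathrm{tr}\,U^2=\mathrm E[Lw\,(L-1)w]. \tag{10}
$$

**Lemma 4.** *Let $\mathcal M:=\mathrm E\,\mathrm{tr}(\nabla^2V\,WgW)$.*

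1. *$\mathrm Eh^2\ge\mathrm E[Y^T\nabla^2V\,Y]+\mathcal M$.*
2. *The functions $h$ are dense in the orthogonal complement of the affine functions in $L^2(e^{-V})$.*

*Proof.* For part (1), let $J:=(\partial_jY^i)$. The commutation rule gives $\mathrm Eh^2=\mathrm E\,\mathrm{tr}J^2+\mathrm E[Y^T\nabla^2V\,Y]$. We have to show that $\mathrm E\,\mathrm{tr}J^2\ge\mathcal M$.

The integrands below are invariant under linear changes of variables. After integrating by parts, we evaluate them at each point in coordinates for which $g=I$ at that point. Put $T_{abc}:=w_{abc}$, $S_{abc}:=\psi_{abm}w_{mc}$, $\alpha:=S_{abc}S_{abc}$ and $\beta:=S_{abc}S_{acb}\le\alpha$.

Let $N:=WgW=g^{-1}\nabla^2w\,g^{-1}\nabla^2w\,g^{-1}$. By (8),
$$
\mathcal M=\mathrm E\big[\mathrm{tr}\,U^2+g^{kl}\psi_{ijk}\partial_lN^{ij}+\alpha\big].
$$
In $\partial_lN$, the two factors $\nabla^2w$ contribute $2\langle T,S\rangle$, the two outer factors $g^{-1}$ contribute $-2\alpha$, and the middle one contributes $-\beta$. Therefore,
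$$
\mathcal M=\mathrm E\big[\mathrm{tr}\,U^2+2\langle T,S\rangle-\alpha-\beta\big]. \tag{11}
$$

Next, $\partial_jY^i=\delta_k\partial_jW^{ik}+V_{jk}W^{ik}$, so that $\mathrm E\,\mathrm{tr}(JU)=\mathcal M+\mathrm E[\partial_jW^{ik}\,\partial_kU^j{}_i]$. Here, $\partial_jW^{ik}=T_{ijk}-S_{jik}-S_{jki}$ and $\partial_kU^j{}_i=T_{ijk}-S_{jki}$. Hence
$$
\mathrm E\,\mathrm{tr}(JU)=\mathcal M+\mathrm E\big[\|T\|^2-3\langle T,S\rangle+\alpha+\beta\big]. \tag{12}
$$

The matrix $gU$ is symmetric. So is $gJ$, whose entries are $(Lw-w)_{ij}-\psi_{ija}Y^a$. Thus $J-U$ is similar to a symmetric matrix, and $\mathrm{tr}\,[(J-U)^2]\ge0$. With (11) and (12),
$$
\mathrm E\,\mathrm{tr}J^2\ge2\,\mathrm E\,\mathrm{tr}(JU)-\mathrm E\,\mathrm{tr}\,U^2=\mathcal M+\mathrm E\big[2\|T\|^2-4\langle T,S\rangle+\alpha+\beta\big].
$$
The full symmetrization $S^\circ$ of $S$ satisfies $\langle T,S^\circ\rangle=\langle T,S\rangle$ and $\|S^\circ\|^2=(\alpha+2\beta)/3$. The last integrand is therefore $2\|T-S^\circ\|^2+(\alpha-\beta)/3\ge0$.

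For part (2), each $h$ is orthogonal to affine functions by (9). Conversely, let $F\in L^2$ be orthogonal to all $h$. Then $L(L-1)F=0$ in the sense of distributions, and $F$ is smooth by elliptic regularity. We show that $F$ is affine.

Write $\Gamma(f,f'):=g^{ij}f_if'_j$ and $\Gamma(f):=\Gamma(f,f)$. Norms are in $L^2(e^{-V})$, and $c$ denotes constants independent of $R\ge1$. Let $\chi(x):=\chi_1(x/R)$, where $\chi_1\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. As $g^{-1}$ is bounded, $\Gamma(\chi)\le c/R^2$ and $|L\chi|\le c$. If $Lf=\mu f$ with $\mu\in\{0,1\}$ and $\zeta\in C_c^\infty$, then $\mathrm E\,\Gamma(\zeta f)=\mu\|\zeta f\|^2+\mathrm E[f^2\Gamma(\zeta)]$, so that
$$
\|\zeta\,\Gamma(f)^{1/2}\|\le\mu\|\zeta f\|+2\|f\,\Gamma(\zeta)^{1/2}\| . \tag{13}
$$

Let $f:=(L-1)F$, so that $Lf=0$. Using (13) with $\zeta=\chi^3$,
$$
\|\chi^2f\|^2=\mathrm E\big[F\,(L-1)(\chi^4f)\big]=\mathrm E\big[F\big(fL\chi^4-2\Gamma(\chi^4,f)-\chi^4f\big)\big]\le c\,\|F\|\,\|\chi^2f\| .
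$$
Hence $f\in L^2$. Now (13) with $\zeta=\chi$ and $R\to\infty$ shows that $f$ is constant.

The function $G:=F+f$ thus satisfies $LG=G$, and $\mathrm E\,\Gamma(G)<\infty$ by (13). Consequently, $(L-1)(\chi G)=G\,L\chi-2\Gamma(\chi,G)\to0$ in $L^2$, while $L(\chi G)$ stays bounded. Applying (10) to $w=\chi G$ and letting $R\to\infty$ gives $\nabla^2G=0$. ∎

### A.4 An Inequality for Polyhedra

In [10], Lemma 4 is applied to dilations of the facets of a symmetric polytope. We apply it to a translation. For uniform distributions, the sum in (14) defines the ellipsoid of Lutwak, Yang and Zhang, who compared it with the covariance in the opposite direction [18].

**Lemma 5.** *Let $\Omega=\{x:a_j^Tx\le c_j\text{ for all }j\}$ be a polyhedron with nonempty interior, with one inequality per facet. Let $x$ have a proper density proportional to $e^{\theta^Tx-x^TK_0x/2}$ on $\Omega$, where $K_0\succeq0$, and let $\Sigma$ be its covariance. Let $d_j$ be the mean of the slack $c_j-a_j^Tx$. Let $p_j$ be the density of this slack at zero, that is, $\|a_j\|^{-1}$ times the integral of the density over facet $j$. Then*
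$$
K_0+\sum\nolimits_j\frac{p_j}{d_j}\,a_ja_j^T\preceq\Sigma^{-1}. \tag{14}
$$

*Proof.* We may assume that $K_0\succ0$. The general case follows from that of $K_0+\varepsilon I$ by dominated and monotone convergence.

Replace the indicator of $\Omega$ by $\exp(-\sum_j\omega_j)$, where $\omega_j:=e^{t(a_j^Tx-c_j)}$. Call the resulting density $e^{-V}$, with mean $\bar x$ and covariance $\Sigma_t$. Then $\nabla^2V=K_0+t^2\sum_j\omega_ja_ja_j^T$, and all polynomials in $x$ and the $\omega_j$ are integrable. We use Appendix A.3 with the origin moved to $\bar x$.

Fix $v$ and let $F:=v^T\nabla V$. Integration by parts gives $\mathrm EF=0$, $\mathrm E[Fx]=v$ and $\mathrm EF^2=\mathrm E[v^T\nabla^2V\,v]$. The projection of $F$ onto the affine functions has squared norm $v^T\Sigma_t^{-1}v$. By Lemma 4(2),
$$
\mathrm EF^2-v^T\Sigma_t^{-1}v=\sup\nolimits_w\big(2\,\mathrm E[Fh]-\mathrm Eh^2\big).
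$$
Since $\mathrm E[Fh]=\mathrm E[v^T\nabla^2V\,Y]$ by (9), Lemma 4(1) gives
$$
v^T\Sigma_t^{-1}v\ge\inf\nolimits_w\ \mathrm E\big[(Y-v)^T\nabla^2V\,(Y-v)+\mathrm{tr}(\nabla^2V\,WgW)\big]. \tag{15}
$$

As $\mathrm EY=0$, the part $K_0$ of the Hessian contributes at least $v^TK_0v$ to (15). Consider one of the other parts and drop its index. Put $m:=\mathrm E\omega$ and
$$
z:=t\,\mathrm E[\omega\,a^TY]=t^2\,\mathrm E[\omega\,a^TWa],\qquad
\ell:=t\,\mathrm E[\omega\,a^T(x-\bar x)]=t^2\,\mathrm E[\omega\,a^Tg^{-1}a]>0 .
$$
The first identity is (9) for $F=\omega$. The second is $\mathrm E[L\omega]=0$, which follows with cutoffs because $g^{-1}$ is bounded. Since $(a^TWa)^2\le(a^TWgWa)(a^Tg^{-1}a)$, the Cauchy–Schwarz inequality shows that this part contributes at least
$$
\frac{(z-tm\,a^Tv)^2}m+\frac{z^2}\ell\ \ge\ \frac{(tm)^2}{m+\ell}\,(a^Tv)^2 .
$$
This bound does not depend on $w$. Moreover, $m+\ell=\mathrm E[\omega+\omega\log\omega]+tm\,(c-a^T\bar x)$.

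Now let $t\to\infty$. By dominated convergence, $\Sigma_t\to\Sigma$ and $c-a^T\bar x\to d>0$. Also $\mathrm E[\omega+\omega\log\omega]\to0$, because $(\omega+\omega\log\omega)e^{-\omega}$ is bounded and tends to zero almost everywhere. Substituting $r=t(a^Tx-c)$ and using $\int e^r\exp(-e^r)\,dr=1$, Fatou's lemma gives $\liminf tm\ge p>0$. Hence $\liminf\,(tm)^2/(m+\ell)\ge p/d$, which proves (14). ∎

Below, $x=(u,r)$ consists of $u$ and auxiliary variables $r$. For $v\in\mathbb R^n$, we evaluate (14) at $\tilde v:=\Sigma\,(C^{-1}v,0)$. This vector satisfies
$$
\tilde v=\big(v,\ \mathrm{Cov}[r,u]\,C^{-1}v\big),\qquad \tilde v^T\Sigma^{-1}\tilde v=v^TC^{-1}v. \tag{16}
$$

### A.5 Proof of Lemma 3

Suppose first that $V(u)=\max_j(\xi_j^Tu+\beta_j)$ is a finite maximum without redundant terms. Apply Lemma 5 to the density $e^{-r}$ on $\{(u,r):r\ge V(u)\}$. Its marginal is $e^{-V}$, and $r-V(u)$ is a standard exponential variable. The facet normals are $(\xi_j,-1)$. With $\bar u:=\mathrm Eu$, we have $p_j=\Pr(\nabla V=\xi_j)$ and $d_j=\mathrm Er-\xi_j^T\bar u-\beta_j$, so that
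$$
\sum\nolimits_jp_jd_j=\mathrm E[r-V]+\mathrm E[\nabla V^T(u-\bar u)]=1+n .
$$
By (14) and (16), the vector $c:=C^{-1}\mathrm{Cov}[u,r]$ satisfies $\sum_j(p_j/d_j)(\xi_j-c)(\xi_j-c)^T\preceq C^{-1}$. The Cauchy–Schwarz inequality gives
$$
\mathrm E\|\nabla V-c\|_D\le\sqrt{(n+1)\,\mathrm{tr}(DC^{-1})}.
$$
Since $\mathrm E\nabla V=0$, Jensen's inequality shows that $\|c\|_D$ obeys the same bound. This proves the lemma for such $V$.

For general $V$, take supporting affine functions at a dense sequence of points, and let $V_k$ be the maximum of the first $k$. Then $V_k\uparrow V$ locally uniformly, and $\nabla V_k\to\nabla V$ almost everywhere. For large $k$, $V_k$ exceeds $V_k(0)+1$ on a fixed sphere, so $e^{-V_k}$ decays exponentially. The normalizing constants and covariances converge by dominated convergence, and Fatou's lemma completes the proof. ∎

### A.6 Proof of Theorem 3

For the left inequality, consider the density proportional to $N(y|Xu,\sigma^2I)\,e^{-\sum_ir_i}$ on $\{(u,r):r_i\ge\pm\tau_is_i\text{ for all }i\}$. Its marginal is the posterior, and the $r_i-\tau_i|s_i|$ are standard exponential variables independent of $u$.

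The slack $r_i-\tau_is_i=(r_i-\tau_i|s_i|)+2\tau_is_i^-$ has density $P(s_i>0|y)$ at zero and mean $1+2\tau_i\mathrm E[s_i^-]$. Call the ratio of these two numbers $\pi_i^+$, and define $\pi_i^-$ in the same way for the slack $r_i+\tau_is_i$. Then $4\tau_i^2\bar\gamma_i=1/\pi_i^++1/\pi_i^-$. By (14) and (16),
$$
v^TC^{-1}v\ge v^TKv+\sum\nolimits_i\min_{z\in\mathbb R}\big[\pi_i^+(z-\tau_ib_i^Tv)^2+\pi_i^-(z+\tau_ib_i^Tv)^2\big]=v^TA(\bar\gamma)v .
$$

For the right inequality, we use a Cramér–Rao argument in the manner of [18]. Let $v^TC^{-1}v=1$ and $Z:=v^TC^{-1}(u-\bar u)$, so that $\mathrm EZ=0$, $\mathrm EZ^2=1$ and $\mathrm E[Zu]=v$. Put $e_i:=\mathrm E[Z\,\mathrm{sgn}\,s_i]$. Integration by parts gives
$$
1=\mathrm E[Z\,v^T\nabla V]=v^TKv+\sum\nolimits_i\tau_ie_i\,b_i^Tv .
$$
By the Cauchy–Schwarz inequality and $v^TKv\le1$,
$$
1\le v^TA(\bar\gamma)v\,\Big(1+\sum\nolimits_i\bar\gamma_i\tau_i^2e_i^2\Big). \tag{17}
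$$

For either sign, $e_i=\pm2\,\mathrm E[Z\,\mathrm I_{\{\pm s_i>0\}}]$, so that $e_i^2\le4P(\pm s_i>0|y)\,\mathrm E[Z^2\,\mathrm I_{\{\pm s_i>0\}}]$. Inserting these bounds into the two terms of (7) gives
$$
\bar\gamma_i\tau_i^2e_i^2\le\mathrm E\Big[Z^2\big(1+\tau_i\mathrm E|s_i|-\tau_i\mathrm E[s_i]\,\mathrm{sgn}\,s_i\big)\Big].
$$
Let $R:=\sum_i\tau_i|s_i|$. Since $u^T\nabla R=R$, summing over $i$ gives
$$
\sum\nolimits_i\bar\gamma_i\tau_i^2e_i^2\le q+\mathrm E\Big[Z^2\big(\mathrm ER-R+(u-\bar u)^T\nabla R\big)\Big].
$$

The convex function $G:=V-R$ satisfies $\mathrm EG-G+(u-\bar u)^T\nabla G\ge\mathrm EG-G(\bar u)\ge0$, so we may replace $R$ by $V$ in this bound. Integration by parts gives $\mathrm E[Z^2(u-\bar u)^T\nabla V]=n+2$. Finally, every log-concave density on $\mathbb R^n$ satisfies $\mathrm{Var}[V]\le n$ [19], and every centered log-concave variable of unit variance satisfies $\mathrm EZ^4\le9$ [20]. Thus $|\mathrm{Cov}[Z^2,V]|\le\sqrt{8n}$, and the bracket in (17) is at most $n+q+3+\sqrt{8n}$. ∎

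## References

[1] M. Seeger and H. Nickisch. Large scale variational inference and experimental design for sparse generalized linear models. arXiv:0810.0901.

[2] T. Jaakkola. *Variational Methods for Inference and Estimation in Graphical Models.* PhD thesis, MIT, 1997.

[3] M. Girolami. A variational method for learning sparse and overcomplete representations. *Neural Computation* 13, 2001.

[4] J. Palmer, D. Wipf, K. Kreutz-Delgado and B. Rao. Variational EM algorithms for non-Gaussian latent variable models. *NIPS* 18, 2006.

[5] T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[6] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation* 21, 2009.

[7] G. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. arXiv:1601.02387.

[8] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

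[9] C. Margossian, L. Pillaud-Vivien and L. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. arXiv:2403.13748.

[10] OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, September 23, 2026, github.com/openai/math.

[11] Y. Liu, Q. Sun and G. Xiong. The centered logarithmic Brunn–Minkowski inequality. arXiv:2610.10152.

[12] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[14] R. Berman and B. Berndtsson. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse* 22, 2013.

[15] D. Cordero-Erausquin and B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.

[16] B. Klartag. Logarithmically-concave moment measures I. arXiv:1309.2767.

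[17] M. Fathi. Stein kernels and moment maps. arXiv:1804.04699.

[18] E. Lutwak, D. Yang and G. Zhang. The Cramer–Rao inequality for star bodies. *Duke Math. J.* 112, 2002.

[19] M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[20] Y. Eitan. The centered convex body whose marginals have the heaviest tails. *Studia Math.*, 2024.
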